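# ALIASED VOLATILITY IN MULTIFACTOR INTEREST RATE MODELS WITH A KNOWN LINEAR DRIFT

Claude

*Autonomous unpublished manuscript*

With one factor, a linear mean-reverting drift suffices to identify an unrestricted volatility function from discretely sampled data. We show that this fails with six or more factors, whatever their speeds of mean reversion and whatever the sampling interval. For every diagonal linear mean-reverting drift we construct arbitrarily many smooth, positive definite diffusion matrices whose stationary, exponentially mixing processes have exactly the same sampled law. With eight factors there is a continuum of them. Four factors suffice when the speeds are equal in pairs, on a state space that omits a set of codimension two. In a five-factor model with a positive short rate, bond prices are not identified either. Under a constant nonzero market price of risk, the worst-case pricing error does not vanish as the sampling interval shrinks. The cases of two and three factors remain open.

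KEYWORDS: Aliasing, nonparametric identification, multivariate diffusions, discrete-time sampling, term structure of interest rates.

## 1. INTRODUCTION

PRICES OF INTEREST RATE DERIVATIVES are computed from the instantaneous covariances of the factors that move the yield curve. Those factors are recorded only at intervals. Before asking how well the covariances can be estimated, one has to know whether the law of the recorded data determines them.

We study factors $X_t$ with values in an open set $D\subseteq\mathbb R^d$ that follow

$$dX_t=B(\alpha-X_t)\,dt+a(X_t)^{1/2}\,dW_t,\qquad B=\operatorname{diag}(\beta_1,\dots,\beta_d),\quad \beta_i>0. \tag{1.1}$$

Factor $i$ reverts to $\alpha_i$ at speed $\beta_i$, and the diffusion matrix $a(\cdot)$ is left unrestricted. The process is stationary, and all of its components are observed at dates $0,\Delta,2\Delta,\dots$.

For $d=1$, Aït-Sahalia (1996) identified (1.1) in two steps. A linear autoregression gives $(\alpha,\beta)$, and the stationary density then gives $a$. He built estimators of the volatility and of derivative prices on this result, and his conclusion anticipated a straightforward extension to several factors. The first step does extend. We show that, with enough factors and an unrestricted $a$, no procedure can replace the second, even one that uses the entire transition density.

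Table I places this result in the literature. Scalar diffusions are identified even without a restriction on the drift (Hansen and Scheinkman (1995), Hansen, Scheinkman, and Touzi (1998)), and Gobet, Hoffmann, and Reiss (2004) found the optimal rates. In several dimensions, identification holds within the class of time-reversible processes; see Hansen and Scheinkman (1995), Chen, Hansen, and Scheinkman (2009), and, for a scalar diffusivity on a bounded domain, Nickl (2024). Yu and Li (2026) dispense with reversibility, but observe nonstationary marginal laws over a whole interval of time.

**TABLE I. IS THE DIFFUSION MATRIX OF A STATIONARY MODEL IDENTIFIED AT A FIXED SAMPLING INTERVAL?**

| Factors | Drift | Diffusion matrix | Identified | Reference |
|---|---|---|---|---|
| $1$ | Linear | Unrestricted | Yes | Aït-Sahalia (1996) |
| Any | Reversible dynamics | Unrestricted | Yes | Hansen–Scheinkman (1995) |
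| $\ge2$ | Linear, unknown matrix | Constant | No | Phillips (1973), Hansen–Sargent (1983) |
| Any | Linear, known | Constant | Yes | Lyapunov equation |
| $\ge4$ | (1.1), known, two pairs of equal speeds | Unrestricted | No | Theorem 1 |
| $\ge6$ | (1.1), known, any speeds | Unrestricted | No | Theorem 2 |

The closest earlier work concerns aliasing. Phillips (1973) and Hansen and Sargent (1983) showed that a rotation completing a whole number of turns between observations can go undetected in a Gaussian model. Their aliases have different drifts. If the drift matrix $B$ is known, a constant $a$ is recovered from the stationary covariance $\Sigma$ as $B\Sigma+\Sigma B'$. Accordingly, the standard remedies are conditions that pin down the drift matrix (Phillips (1973), Kessler and Rahbek (2004), Blevins (2017)). We know of no earlier example of two stationary elliptic diffusions with the same drift and the same sampled law.

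Our constructions borrow the undetected rotation from that literature. The new step is to find coordinates in which the rotation leaves no trace in the drift, because Itô's correction cancels it exactly, and in which the remaining drift is linear. The coordinates are modelled on Wick products of Gaussian variables (see Janson (1997)). A further device then gives the factors any prescribed speeds of mean reversion.

Section 2 presents a four-factor example. Section 3 treats arbitrary speeds on the whole of $\mathbb R^d$. Section 4 derives a lower bound for the estimation of bond prices, and Section 5 concludes. Appendices 1 and 2 contain the regularity conditions and the standard results that we use. Proofs are in Appendix 3.

## 2. NONIDENTIFICATION OF THE DIFFUSION MATRIX WITH FOUR FACTORS

### 2.1. Density-Matching in Several Dimensions

All our models satisfy Conditions A1, A2, and A3($q$) of Appendix 1. These require a smooth positive definite $a$, an unattainable boundary, a positive stationary density $\pi$, exponential mixing, finite moments of order $q\ge1$, and a linear conditional mean.

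The stationary forward equation is one restriction on $d(d+1)/2$ unknown functions, so $\pi$ alone cannot determine $a$ when $d\ge2$. This is the familiar nonuniqueness of Stein kernels (e.g., Courtade, Fathi, and Pananjady (2019)). For instance, in the plane with drift $-\beta x$, the standard normal law is stationary for every matrix $(2\beta-c)I+c(|x|^2I-xx')$ with $0\le c<2\beta$. These processes are reversible, however, so their transitions tell them apart.

We ask for much more. Let $P_t(x,\cdot)$ be the transition kernel of (1.1). Distinct diffusion matrices on the same $D$, used with the same $\alpha$ and $B$, are called *$\Delta$-aliases* if they give the same $P_\Delta(x,\cdot)$ for every $x\in D$.

Under A2, aliases also share $\pi=\lim_nP_{n\Delta}(x,\cdot)$, and hence the law of the whole sequence $(X_{n\Delta})_{n\ge0}$. Suppose that a real quantity takes the values $\Phi_0$ and $\Phi_1$ in two aliased models. Then every estimator $\hat\Phi$ based on that sequence satisfies

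$$\max_{j=0,1}\ \Pr\nolimits_j\Big(|\hat\Phi-\Phi_j|\ge\tfrac12|\Phi_0-\Phi_1|\Big)\ge\tfrac12 , \tag{2.1}$$

because the two complementary events are disjoint and are measured by the same law.

### 2.2. A Squared Factor Without Its Itô Correction

Identify $\mathbb R^4$ with $\mathbb C^2$, and suppose that $\beta_1=\beta_2$ and $\beta_3=\beta_4$. Let $N=s_1W^1+is_2W^2$, where $W^1,W^2$ are independent Brownian motions and $s_1,s_2>0$ satisfy

$$s_1^2-s_2^2=2\beta_1-\beta_3 . \tag{2.2}$$

For a real frequency $\omega$ and $w\ne0$, put $\chi_\omega(w)=w/|w|+i\omega w$. Consider

$$\begin{aligned}
d\eta&=\eta\,(-\beta_1\,dt+dN)+dM,\\
dw&=w\,(-\beta_3\,dt+2\,dN)+\chi_\omega(w)\,dt .
\end{aligned} \tag{2.3}$$

The complex martingale $M$ is driven by a planar Brownian motion independent of $N$, and has

$$d\langle M,M\rangle=\chi_\omega(w)\,dt,\qquad d\langle M,\bar M\rangle=\psi(w)\,dt,\qquad \psi(w)=R\,(1+|w|). \tag{2.4}$$

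Here $R>\max(1,|\omega|)$ is a constant. The real covariance matrix of $dM$ has eigenvalues $(\psi\pm|\chi_\omega|)/2$, which are positive.

The observed factors are $\eta$ and $v=\eta^2-w$. By (2.2) and Itô's formula,

$$d(\eta^2)=\eta^2(-\beta_3\,dt+2\,dN)+2\eta\,dM+\chi_\omega(w)\,dt .$$

Subtracting the equation for $w$ gives

$$dv=-\beta_3v\,dt+2v\,dN+2\eta\,dM. \tag{2.5}$$

Thus $(\eta,v)$ has the drift of (1.1) for every $\omega$. The frequency survives only in the covariance of $M$.

**THEOREM 1:** *Let $d\ge4$, $\Delta>0$, $\alpha\in\mathbb R^d$, and let the speeds satisfy $\beta_1=\beta_2$ and $\beta_3=\beta_4<4\beta_1$. Put*

$$q^*=\frac{4\beta_1-\beta_3}{4\beta_1-2\beta_3}\ \text{ if }\beta_3<2\beta_1,\qquad q^*=\infty\ \text{ otherwise}.$$

*For every $q\in[1,q^*)$ and every integer $k\ge2$, there are $k$ diffusion matrices that satisfy A1, A2, and A3($q$), are $\Delta$-aliases of one another, and are pairwise different at every point of $D$. The state space $D$ is the complement in $\mathbb R^d$ of a smooth algebraic set of codimension two.*

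The inequality $\beta_3<4\beta_1$ can always be arranged by exchanging the two pairs, and $q^*>1$ in all cases. In particular, the theorem covers the drift $\beta(\alpha-x)$ with a single speed $\beta$.

The intuition is as follows. Given the path of $N$, the variable $\eta_\Delta$ is Gaussian. The isotropic part of its covariance depends on $|w|$, which does not involve $\omega$. The anisotropic part is the integral of an exact differential, so it depends on $w$ only at the two sampling dates. If $\omega\Delta$ is a multiple of $2\pi$, the extra rotation of $w$ is invisible at those dates.

## 3. NONIDENTIFICATION FOR ARBITRARY SPEEDS OF MEAN REVERSION

Theorem 1 has three limitations. It needs equal speeds, its state space omits a surface, and it may deliver few moments ($q^*=3/2$ for a single speed). Two more factors remove all three.

### 3.1. A Polynomial Change of Variables

Fix $m\ge2$, a number $\rho>0$, and a skew-symmetric $m\times m$ matrix $\Omega$. Let $y,p\in\mathbb R^m$ and $z\in\mathbb R$ follow

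$$dy=(-bI+\Omega)\,y\,dt+dM^y,\qquad dp=-Cp\,dt+dM^p,\qquad dz=-(2bz+m)\,dt+dW^z, \tag{3.1}$$

where $C=\operatorname{diag}(c_1,\dots,c_m)$. Each of $M^y$, $M^p$, and $W^z$ is a standard Brownian motion. The last is independent of the first two, which are correlated by

$$d\langle M^y_i,M^p_j\rangle=\Gamma_{ij}\,dt,\qquad \Gamma=\rho\,(bI+C-\Omega). \tag{3.2}$$

The noise is nondegenerate when $\rho$ is small. Define

$$u=z+|y|^2,\qquad v=up-2\rho y. \tag{3.3}$$

The map $(y,p,z)\mapsto(u,p,v)$ does not involve $\Omega$. It is a polynomial bijection of $\mathbb R^{2m+1}$ with polynomial inverse $y=(up-v)/(2\rho)$, $z=u-|y|^2$.

Since $y'\Omega y=0$, the drift of $u$ is $-2bu$. Since $d\langle u,p\rangle=2\Gamma'y\,dt$, the drift of $v$ is

$$-(2bI+C)\,up+2\rho\,(bI+C+\Omega)\,y-2\rho\,(-bI+\Omega)\,y=-(2bI+C)\,v. \tag{3.4}$$

Again the rotation has cancelled. For positive constants $b$ and $c_i$, the factors $(u,p,v)$ follow (1.1) with a polynomial diffusion matrix and with speeds

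$$2b,\qquad c_1,\dots,c_m,\qquad 2b+c_1,\dots,2b+c_m. \tag{3.5}$$

### 3.2. Prescribing the Speeds

The speeds in (3.5) are tied together by addition. To free them, we add an independent factor

$$d\xi=-\beta_0\,\xi\,dt+\sqrt{2\beta_0}\,dW^0,$$

with generator $\mathcal A=\beta_0(\partial_\xi^2-\xi\partial_\xi)$, and let $b$ and $c_i$ be bounded smooth functions of $\xi$. The calculation (3.4) is unchanged.

For a bounded smooth function $V$, let $\Lambda(V)$ be the lowest eigenvalue of $-\mathcal A+V$, and let $h_V>0$ be its eigenfunction (see Appendix 2). Suppose that a process $f$ has drift $-V(\xi)f$ and noise orthogonal to $W^0$. Then $h_V(\xi)f$ has drift

$$(\mathcal Ah_V-Vh_V)\,f=-\Lambda(V)\,h_Vf .$$

A random speed has been replaced by a constant one. This is the principal eigenfunction transformation used for long-horizon pricing by Hansen and Scheinkman (2009). The factors

$$X=\Big(\xi,\ \ h_{2b}(\xi)\,u,\ \ \big(h_{c_i}(\xi)\,p_i\big)_{i\le m},\ \ \big(h_{2b+c_i}(\xi)\,v_i\big)_{i\le m}\Big) \tag{3.6}$$

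therefore have speeds $\beta_0$, $\Lambda(2b)$, $\Lambda(c_i)$, and $\Lambda(2b+c_i)$. Because $\Lambda$ is not additive, these can be chosen separately.

**LEMMA 1:** *Let $\varepsilon>0$, and let $\beta_0\le\mu_0\le\mu_i\le\mu_i'$ for $i=1,\dots,m$. There are bounded smooth functions $V_0,\dots,V_m\ge-\varepsilon$ such that*

$$\Lambda(V_0)=\mu_0,\qquad \Lambda(V_i)=\mu_i,\qquad \Lambda(V_0+V_i)=\mu_i'\qquad(i=1,\dots,m).$$

The lower bound $-\varepsilon$ is what produces moments of high order.

**THEOREM 2:** *Let $m\ge2$ and $d\ge2m+2$. Fix any $\alpha\in\mathbb R^d$, any positive $\beta_1,\dots,\beta_d$, any $q\ge1$, and any $R>0$. There are diffusion matrices $a_\Omega$ on $D=\mathbb R^d$, indexed by the skew-symmetric $m\times m$ matrices with $\|\Omega\|\le R$, such that:*

(i) *each $a_\Omega$ satisfies A1, A2, and A3($q$);*

(ii) *for each $x$, the map $\Omega\mapsto a_\Omega(x)$ is affine and one-to-one;*

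(iii) *for each $\Delta>0$, the kernel $P_\Delta$ depends on $\Omega$ only through $e^{\Delta\Omega}$.*

*Consequently, for every $\Delta>0$, every drift of the form (1.1) admits arbitrarily large finite families of $\Delta$-aliases if $d\ge6$, and a family parameterized by a two-dimensional sphere if $d\ge8$.*

*If $2m+1$ of the speeds have the form (3.5), then (i)–(iii) hold for $d\ge2m+1$, with polynomial $a_\Omega$ and with all moments finite.*

With eight factors, identification thus fails even locally: each member of the spherical family is a limit of its aliases, uniformly on compact sets.

Nor does a reversible sampled law guarantee identification. In the polynomial model with $C=bI$, the process with $\Omega=0$ is reversible. Its aliases have the same reversible sampled law, so reversibility in continuous time has to be assumed and cannot be verified from these data.

## 4. CONSEQUENCES FOR BOND PRICING

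### 4.1. A Five-Factor Model with a Positive Short Rate

In this section $\alpha$, $\beta$, and $\sigma$ are positive scalars with $2\alpha\beta>3\sigma^2$. Fix $\nu\in(0,1)$, let $J$ be the planar rotation by a right angle, and put

$$\omega_0=0,\qquad \omega_1=2\pi/\Delta,\qquad \rho=\nu\,(\beta^2+\omega_1^2)^{-1/2},\qquad \Gamma_j=\rho\,(\beta I-\omega_jJ).$$

In model $j\in\{0,1\}$, the variables $y,p\in\mathbb R^2$ and $z>0$ follow

$$\begin{aligned}
dy&=(-\tfrac\beta2I+\omega_jJ)\,y\,dt+\tfrac\sigma2\,dM^y,\qquad dp=-\tfrac\beta2\,p\,dt+\tfrac\sigma2\,dM^p,\\
dz&=(\alpha\beta-\sigma^2-\beta z)\,dt+\sigma\sqrt z\,dW^z ,
\end{aligned} \tag{4.1}$$

where $M^y$ and $M^p$ have correlation matrix $\Gamma_j$ and $W^z$ is independent of them. The observed factors are $X=(r,p,v)$, with

$$r=z+|y|^2+|p|^2,\qquad v=\Big(r-\alpha-\frac{\sigma^2}{2\beta}\Big)p-\frac{\rho\sigma^2}{2}\,y. \tag{4.2}$$

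The first factor is the short rate. It is positive and satisfies

$$dr=\beta(\alpha-r)\,dt+\sigma_j(X)\,dW^r,\qquad \sigma_j^2(X)=\sigma^2\,(r+2y'\Gamma_jp), \tag{4.3}$$

for a Brownian motion $W^r$. Since $\|\Gamma_0\|=O(\Delta)$, the variance in model 0 is that of Cox, Ingersoll, and Ross (1985) up to a relative error $O(\Delta)$.

As in Aït-Sahalia (1996), we give short-rate risk a constant market price $\lambda$, so that the risk-neutral drift of $r$ is $\beta(\alpha-r)-\lambda\sigma_j$. Risk orthogonal to $W^r$ is not priced. A discount bond with unit face value and maturity $T$ then costs

$$U_j(x,T)=E^j_x\Big[Z_T\exp\Big(-\int_0^Tr_t\,dt\Big)\Big],\qquad Z_t=\exp\big(-\lambda W^r_t-\lambda^2t/2\big). \tag{4.4}$$

### 4.2. A Lower Bound for Estimated Prices

Define

$$\kappa(\nu)=1-\frac1{2\pi}\int_0^{2\pi}\sqrt{1-\nu^2\cos\theta}\ d\theta .$$

By Jensen's inequality, $\kappa(\nu)>0$.

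**THEOREM 3:** *Fix $\alpha,\beta,\sigma,\nu$ as above, together with $r_0>0$ and $\lambda\in\mathbb R$. For every $\Delta>0$:*

(i) *Models 0 and 1 have the same drift of the form (1.1), satisfy A1, A2, and A3($q$) for all $q$, and are $\Delta$-aliases.*

(ii) *There is a state $x$ with short rate $r_0$ at which*

$$\sigma_0^2(x)=\sigma^2r_0(1-\rho^2\beta^2),\qquad \sigma_1^2(x)=\sigma^2r_0(1-\nu^2).$$

*At this state, $U_0(x,T)\ne U_1(x,T)$ for all sufficiently small $T>0$.*

(iii) *There is a constant $K$, independent of $\Delta$, such that at this state, for every maturity $T\le1$ that is a multiple of $\Delta$,*

$$\Big|\,U_0(x,T)-U_1(x,T)-\tfrac12\lambda\sigma\sqrt{r_0}\ \kappa(\nu)\,T^2\Big|\le KT^{5/2}. \tag{4.5}$$

For fixed $\Delta$, the ratio $\sigma_1^2(x)/\sigma_0^2(x)$ tends to zero as $\nu\uparrow1$. The sampled law therefore does not determine the short rate's own variance to within any universal factor.

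By (2.1), part (ii) rules out an estimator of bond prices from the factor history that is consistent in both models, even when the drift and $\lambda$ are known. This is to be compared with the root-$n$ rate that Aït-Sahalia (1996) obtains for one factor.

Part (iii) shows that the error need not be small when sampling is frequent. Let $\lambda\ne0$, fix a sufficiently small $T$, and take $\Delta=T/n$. For every $n$, each estimator misses the price in one of the two models by at least $|\lambda|\sigma\sqrt{r_0}\,\kappa(\nu)T^2/8$ with probability at least one half. The two models and the state $x$ depend on $\Delta$, but this bound does not.

The reason is that the variance in model 1 goes through one cycle between observations. Its average over the cycle is nearly the variance in model 0. The risk premium, however, is proportional to the square root of the variance, and its average is lower by the fraction $\kappa(\nu)$. As $\nu\uparrow1$, that fraction tends to $1-2\sqrt2/\pi$, or about ten percent.

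## 5. CONCLUSIONS

Restricting the drift while leaving the volatility free is a complete identification strategy for one factor. With six or more factors it fails for every diagonal linear mean-reverting drift, and for some such drifts it fails with four or five. The obstacle lies in the sampled law itself, so a different estimator cannot remove it. A multifactor theory has to assume something more, such as reversibility or a structure for the diffusion matrix, or else use other data.

Our aliases are specially constructed, and we do not claim that a typical diffusion matrix has one. We have not determined whether a known linear mean-reverting drift identifies the diffusion matrix with two or three factors, or with four or five factors and general speeds.

## APPENDIX 1: REGULARITY CONDITIONS

The following properties are verified for each model in the paper. They parallel Assumptions A1–A3 and equation (2.4) of Aït-Sahalia (1996).

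**CONDITION A1:** *$D$ is open and connected, and $a$ is $C^\infty$ and positive definite on $D$. From every starting point in $D$, (1.1) has a unique strong solution, which stays in $D$ forever.*

**CONDITION A2:** *There is a stationary law with a smooth density $\pi>0$ on $D$. For every $x$, $P_t(x,\cdot)$ converges to it in total variation. The stationary process is absolutely regular ($\beta$-mixing) at an exponential rate.*

**CONDITION A3($q$):** *$\int|x|^q\pi(x)\,dx<\infty$, and $E_xX_t=\alpha+e^{-Bt}(x-\alpha)$ for all $x\in D$ and $t\ge0$.*

We use the following standard result.

**LYAPUNOV CRITERION:** *Let $L$ be a diffusion generator with smooth coefficients and positive definite diffusion matrix on a connected open set $D$. Suppose that $F\ge1$ is $C^2$, that its sublevel sets are compact subsets of $D$, and that $LF\le-cF+K$ for some $c,K>0$. Then the diffusion has the properties in A1 and A2, and $\int F\pi<\infty$.*

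Nonexplosion, integrability of $F$, and the bound $\|P_t(x,\cdot)-\pi\|_{TV}\le K'F(x)e^{-c't}$ follow from Meyn and Tweedie (1993, Theorems 2.1, 4.2, and 6.1). Compact sets are petite because the transition density is continuous and positive. Integrating the bound against $\pi$ gives the mixing rate. Smoothness of $\pi$ is elliptic regularity, and uniqueness of the solution follows from local Lipschitz continuity of the coefficients.

These properties are preserved by diffeomorphisms, so the criterion may be applied in any coordinates.

## APPENDIX 2: PRINCIPAL EIGENVALUES

Let $\gamma$ be the standard normal law. The embedding $H^1(\gamma)\subset L^2(\gamma)$ is compact. For bounded smooth $V$, the lowest eigenvalue of $-\mathcal A+V$ on $L^2(\gamma)$ is

$$\Lambda(V)=\inf\Big\{\int(\beta_0f'^2+Vf^2)\,d\gamma:\ \int f^2\,d\gamma=1\Big\}. \tag{A.1}$$

It has a smooth, strictly positive eigenfunction $h_V$ (Reed and Simon (1978, Section XIII.12)). The Feynman–Kac formula gives

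$$E_\xi\Big[e^{-\int_0^tV(\xi_s)ds}\,h_V(\xi_t)\Big]=e^{-\Lambda(V)t}\,h_V(\xi). \tag{A.2}$$

By (A.1), $\Lambda$ is concave, Lipschitz in the supremum norm, and invariant under the reflection $\xi\mapsto-\xi$. Also $\Lambda(0)=0$, and $\Lambda(V+c)=\Lambda(V)+c$ for constants $c$. Since the eigenfunctions are positive, $\Lambda(V)<\Lambda(\tilde V)$ whenever $V\le\tilde V$ and $V\not\equiv\tilde V$.

**LEMMA 2:** (i) *$\log h_V(\xi)=o(\xi^2)$ as $|\xi|\to\infty$. In particular, every real power of $h_V$ is $\gamma$-integrable.*

(ii) *Let $\varphi\ge0$ be bounded and smooth. As $M\to\infty$, $\Lambda(M\varphi)$ increases to the infimum of $\beta_0\int f'^2d\gamma$ over normalized $f$ with $\varphi f=0$. The limit is $+\infty$ if $\varphi>0$ everywhere.*

(iii) *Let $\delta(\ell)$ be this infimum when the zero set of $\varphi$ is $[\ell,\infty)$. Then $\delta$ is continuous and nondecreasing, $\delta(0)\le\beta_0$, and $\delta(\ell)\to\infty$ as $\ell\to\infty$.*

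## APPENDIX 3: PROOFS

Throughout, $K$ denotes a finite constant that may change from line to line. In Theorems 1 and 2 we may take $\alpha=0$ by translation. It also suffices to treat the smallest dimension stated, because independent Ornstein–Uhlenbeck factors with the remaining speeds can be appended.

**PROOF OF THEOREM 1:** Put $\theta=2\beta_1-\beta_3/2>0$. Since $q<q^*$, we can choose $s_1$ with

$$\max(0,\,2\beta_1-\beta_3)<s_1^2<\theta/q .$$

Define $s_2>0$ by (2.2). Use the frequencies $\omega=2\pi j/\Delta$ for $j=0,\dots,k-1$, with a single $R$ that exceeds 1 and all of them.

*Ellipticity.* The coefficients of (2.3) are smooth on $\mathbb C\times(\mathbb C\setminus\{0\})$. The noise $(\eta\,dN+dM,\ 2w\,dN)$ is an invertible linear image of $(dN,dM)$, whose covariance is positive definite. The map $(\eta,w)\mapsto(\eta,\eta^2-w)$ is a diffeomorphism onto the connected set

$$D=\{(\eta,v):v\ne\eta^2\}.$$

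By (2.5), the image process solves (1.1) with a smooth positive definite matrix $a_\omega$. We have $d\langle\eta,\eta\rangle=\{(s_1^2-s_2^2)\eta^2+\chi_\omega(w)\}\,dt$ and $w\neq0$. Hence different frequencies give different matrices at every point.

*Transition kernel.* Let $G_t=\exp(-\theta t+N_t)$. By (2.2),

$$dG=G\,(-\beta_1\,dt+dN),\qquad d(G^2)=G^2(-\beta_3\,dt+2\,dN).$$

It follows that

$$d(G^{-2}w)=G^{-2}\chi_\omega(w)\,dt. \tag{A.3}$$

So $G^{-2}w$ has a modulus that grows at rate $|G|^{-2}$ and an argument that grows at rate $\omega$. The solution of (2.3) is therefore

$$w_t=e^{i\omega t}\,G_t^2\,\frac{w_0}{|w_0|}\Big(|w_0|+\int_0^t|G_s|^{-2}ds\Big),\qquad \eta_t=G_t\Big(\eta_0+\int_0^tG_s^{-1}\,dM_s\Big).$$

The path of $w$ is a function of the path of $N$, and $|w_t|$ does not depend on $\omega$.

Conditionally on $N$, the variable $\zeta_t=\eta_t-G_t\eta_0$ is a centered Gaussian vector in the plane. Its law is determined by the two moments

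$$\begin{aligned}
E\big[|\zeta_t|^2\,\big|\,N\big]&=|G_t|^2\int_0^t|G_s|^{-2}\psi(w_s)\,ds,\\
E\big[\zeta_t^2\,\big|\,N\big]&=G_t^2\int_0^tG_s^{-2}\chi_\omega(w_s)\,ds=w_t-G_t^2w_0 ,
\end{aligned} \tag{A.4}$$

where the last equality is (A.3). At $t=\Delta$ we have $e^{i\omega\Delta}=1$. Thus $w_\Delta$ and both moments in (A.4) are the same functions of $N$ for all $k$ frequencies. The law of $(\eta_\Delta,w_\Delta)$ is therefore the same, from every starting point.

*Conditional mean.* The variables $|w_t|$ and $|\eta_t|^2$ are integrable, because $|G|$ is a geometric Brownian motion. By (A.4), $E[\eta_t\mid N]=G_t\eta_0$ and $E[v_t\mid N]=G_t^2v_0$. Since $EG_t=e^{-\beta_1t}$ and $EG_t^2=e^{-\beta_3t}$, the mean formula in A3 holds.

*Stationarity and moments.* Let $L$ be the generator of (2.3), and put $c=2q(\theta-qs_1^2)>0$. Write $S=|w|$, so that $dS=dt+S\,d|G|^2/|G|^2$. Itô's formula gives

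$$LS^q=-cS^q+qS^{q-1},\qquad LS^{-1}=2(\theta+s_1^2)S^{-1}-S^{-2}.$$

Together with Young's inequality, it also gives

$$L|\eta|^{2q}\le-c|\eta|^{2q}+K(1+S)|\eta|^{2q-2}\le-\tfrac c2|\eta|^{2q}+K_1(1+S^q).$$

Hence $F=1+|\eta|^{2q}+(4K_1/c)S^q+S^{-1}$ satisfies the Lyapunov criterion. Finally, $|\eta|^q+|v|^q\le KF$, which completes A3($q$). ∎

**PROOF OF LEMMA 2:** (i) Fix $t>0$ and put $\tau=e^{-\beta_0t}$. Since $V$ is bounded, (A.2) places $h_V(\xi)$ between two positive constant multiples of $E_\xi h_V(\xi_t)$. Here $\xi_t$ is normal with mean $\tau\xi$ and variance $1-\tau^2$. The Cauchy–Schwarz inequality in $L^2(\gamma)$ gives

$$E_\xi h_V(\xi_t)\le K\exp\Big(\frac{\tau^2\xi^2}{2(1+\tau^2)}\Big).$$

Restricting the expectation to $|\xi_t|\le1$, where $h_V$ is bounded below, gives

$$E_\xi h_V(\xi_t)\ge K^{-1}\exp\Big(-\frac{(\tau|\xi|+1)^2}{2(1-\tau^2)}\Big).$$

The claim follows because $\tau$ can be taken arbitrarily small.

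(ii) By (A.1), $\Lambda(M\varphi)$ is nondecreasing in $M$ and is at most the stated infimum. Suppose that its limit is finite. Then the normalized eigenfunctions $f_M$ are bounded in $H^1(\gamma)$, and $\int\varphi f_M^2\,d\gamma=O(1/M)$. A subsequence converges weakly in $H^1(\gamma)$ and strongly in $L^2(\gamma)$ to a normalized $f$ with $\varphi f=0$. Lower semicontinuity gives $\beta_0\int f'^2d\gamma\le\lim\Lambda(M\varphi)$.

(iii) Monotonicity is immediate, and the test function $\max(\xi,0)$ gives $\delta(0)\le\beta_0$. Multiply $f$ by the square root of the normal density and translate by $\ell$. This yields

$$\delta(\ell)=\beta_0\inf_g\int_0^\infty\Big[g'^2+\Big(\frac{(\xi+\ell)^2}{4}-\frac12\Big)g^2\Big]d\xi ,$$

where $g$ ranges over the normalized functions in $H^1_0(0,\infty)$ with $\xi g\in L^2$. Thus $\delta(\ell)-\beta_0\ell^2/4$ is a finite infimum of affine functions of $\ell\in\mathbb R$. It is concave, and hence continuous. For $\ell\ge0$ the formula also gives $\delta(\ell)\ge\beta_0(\ell^2/4-1/2)$. ∎

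**PROOF OF LEMMA 1:** By Lemma 2(iii), there are $0<\ell_0\le\ell_i$ with $\delta(\ell_j)=\mu_j+\varepsilon$ for $j=0,\dots,m$. Choose smooth functions $\varphi_j:\mathbb R\to[0,1]$ whose zero sets are exactly $[\ell_j,\infty)$. Write $\check\varphi_j(\xi)=\varphi_j(-\xi)$, and note that $\varphi_0+\check\varphi_i>0$ everywhere.

By Lemma 2(ii), we can fix $M$ so large that, for all $j\geq0$ and $i\geq1$,

$$e_j:=\Lambda(M\varphi_j)-\mu_j\in(2\varepsilon/3,\ \varepsilon],\qquad \Lambda\big(M(\varphi_0+\check\varphi_i)\big)>\mu_i'+2\varepsilon .$$

Put $V_0=M\varphi_0-e_0$. Then $V_0\ge-\varepsilon$ and $\Lambda(V_0)=\mu_0$.

Fix $i\ge1$. For $s\in[0,1]$, let $\varphi^s=(1-s)\varphi_i+s\check\varphi_i$. Concavity and reflection invariance give $\Lambda(M\varphi^s)\ge\mu_i+e_i$. The function $t\mapsto\Lambda(tM\varphi^s)$ is continuous, strictly increasing, and zero at $t=0$. So there is a unique $t(s)\in(0,1]$ at which it equals $\mu_i+e_i$. Uniqueness and joint continuity in $(s,t)$ make $t(\cdot)$ continuous, and $t(0)=t(1)=1$.

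The functions $V^s=t(s)M\varphi^s-e_i$ satisfy $V^s\ge-\varepsilon$ and $\Lambda(V^s)=\mu_i$. The zero set of $\varphi_0+\varphi_i$ is $[\ell_i,\infty)$, so

$$\Lambda(V_0+V^0)\le\delta(\ell_i)-e_0-e_i<\mu_i\le\mu_i' .$$

By the choice of $M$, $\Lambda(V_0+V^1)>\mu_i'$. The intermediate value theorem gives an $s$ with $\Lambda(V_0+V^s)=\mu_i'$. Take $V_i=V^s$. ∎

**PROOF OF THEOREM 2:** Arrange the $2m+2$ speeds in nondecreasing order, and name them

$$\beta_0,\ \ \mu_0,\ \ \mu_1,\dots,\mu_m,\ \ \mu_1',\dots,\mu_m'.$$

Fix an even integer $n>6q$, and apply Lemma 1 with $\varepsilon=\beta_0/(2n)$. Set $b=V_0/2$ and $c_i=V_i$. Choose $\rho>0$ so small that the matrix (3.2) satisfies $\|\Gamma(\xi)\|\le1/2$ for all $\xi$ and all $\|\Omega\|\le R$. Construct $(M^y,M^p)$ by integrating the square root of

$$\begin{pmatrix}I&\Gamma(\xi)\\ \Gamma(\xi)'&I\end{pmatrix}$$

against a Brownian motion independent of $(W^0,W^z)$.

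*Drift and diffusion matrix.* The process $(\xi,y,p,z)$ has smooth coefficients and a positive definite diffusion matrix, which is an affine one-to-one function of $\Omega$ at every point. Since the eigenfunctions are smooth and positive, (3.3) and (3.6) define a diffeomorphism of $\mathbb R^{2m+2}$. It does not depend on $\Omega$, which proves (ii). By (3.4) and Lemma 1, $X$ has the prescribed drift.

*Transition kernel.* Condition on the path of $\xi$, and put

$$\bar b_t=\int_0^tb(\xi_s)\,ds,\qquad \bar C_t=\int_0^tC(\xi_s)\,ds.$$

The process $(y,p,z)$ is then Gaussian, with $z$ independent of $(y,p)$. The separate laws of $p$ and $z$ do not involve $\Omega$. The vector $y_t$ has mean $e^{-\bar b_t}e^{t\Omega}y_0$. Since $e^{s\Omega}$ is orthogonal, its covariance is $\int_0^te^{-2(\bar b_t-\bar b_s)}ds\cdot I$.

It remains to compute the conditional cross-covariance $Q_t=\operatorname{Cov}(y_t,p_t)$. It solves

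$$\dot Q=(-bI+\Omega)Q-QC+\rho\,(bI+C-\Omega),\qquad Q_0=0 .$$

The constant matrix $\rho I$ is a particular solution. Therefore

$$Q_t=\rho\,\big(I-e^{-\bar b_t}\,e^{t\Omega}\,e^{-\bar C_t}\big). \tag{A.5}$$

The conditional law at time $\Delta$ thus involves $\Omega$ only through $e^{\Delta\Omega}$, and the law of $\xi$ does not involve $\Omega$ at all. This proves (iii).

*Conditional mean.* The functions $b$, $C$, and $\Gamma$ are bounded. On each finite time interval, the conditional moments of $(y,p,z)$ given $\xi$ are therefore bounded by constants that do not depend on the path of $\xi$. So $X_t$ is integrable, and the martingale parts of $u$, $p_i$, and $v_i$ are true martingales conditionally on $\xi$.

Let $f$ be one of these variables, with drift $-V(\xi)f$. Then $E[f_t\mid\xi]=e^{-\int_0^tV(\xi_s)ds}f_0$, and (A.2) gives

$$E\big[h_V(\xi_t)f_t\big]=e^{-\Lambda(V)t}\,h_V(\xi_0)f_0 .$$

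This is the mean formula in A3.

*Stationarity.* Let $L$ be the generator of $(\xi,y,p,z)$. Let $Y$ stand for one of the blocks $y$, $z$, $p_i$, and let $V_Y$ be the corresponding speed $b$, $2b$, or $c_i$. Since $y'\Omega y=0$,

$$L|Y|^n\le-nV_Y|Y|^n+K(1+|Y|^{n-1}).$$

Each $nV_Y$ equals $\tau V_j$ for some $j$ and some $\tau\in[1,n]$. Because $V_j\ge-\varepsilon$,

$$\Lambda(nV_Y)\ge\Lambda(V_j)-(\tau-1)\varepsilon\ge\beta_0/2 .$$

Put $g_Y=h_{nV_Y}$. The noises of $\xi$ and $Y$ are orthogonal, so

$$L\big(g_Y|Y|^n\big)\le-\tfrac{\beta_0}2\,g_Y|Y|^n+Kg_Y\,(1+|Y|^{n-1})\le-\tfrac{\beta_0}4\,g_Y|Y|^n+Kg_Y .$$

Moreover, $\mathcal Ae^{\xi^2/4}=\beta_0(\tfrac12-\tfrac14\xi^2)e^{\xi^2/4}$, and $g_Y\le Ke^{\xi^2/4}$ by Lemma 2(i). It follows that

$$F=e^{\xi^2/4}+\sum_Yg_Y(\xi)\,|Y|^n$$

satisfies $LF\le-(\beta_0/4)F+K$. Its sublevel sets are compact, because the $g_Y$ are positive and continuous. The Lyapunov criterion gives A1 and A2.

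*Moments.* Under the stationary law, $\xi$ has law $\gamma$. By Lemma 2(i),

$$E|Y|^{n/2}\le\big(E\,g_Y|Y|^n\big)^{1/2}\big(E\,g_Y^{-1}\big)^{1/2}<\infty .$$

Each component of $X$ is a polynomial of degree at most three in $(y,p,z)$, multiplied by a function of $\xi$ that has all moments. Since $n/2>3q$, Hölder's inequality gives $E|X|^q<\infty$. This completes (i).

*Families of aliases.* For $d\ge6$, take $m=2$, a sufficiently large $R$, and $\Omega=(2\pi j/\Delta)J$ for $j=0,\dots,k-1$, where $J$ is the rotation by a right angle. For $d\ge8$, take $m=3$ and $\Omega y=(2\pi/\Delta)\,e\times y$, with $e$ any unit vector of $\mathbb R^3$. In both cases $e^{\Delta\Omega}=I$.

*Polynomial case.* For speeds of the form (3.5), omit $\xi$, keep $b$ and $C$ constant, and take $X=(u,p,v)$. The same arguments apply with $F=1+\sum_Y|Y|^n$ for every even $n$. The diffusion matrix is polynomial because (3.3) and its inverse are. ∎

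**PROOF OF THEOREM 3:** (i) We have $\|\Gamma_j\|\le\nu<1$, so (4.1) is elliptic on $\{z>0\}$. The map (4.2) is the same in both models and has a polynomial inverse. Let $D$ be the image of $\{z>0\}$.

Itô's formula gives (4.3), and

$$d\langle r,p\rangle=\tfrac{\sigma^2}{2}\big(p+\rho(\beta I+\omega_jJ)\,y\big)\,dt .$$

With $\bar r=\alpha+\sigma^2/(2\beta)$, the drift of $v$ is therefore

$$\beta(\alpha-r)p-\tfrac\beta2(r-\bar r)p+\tfrac{\sigma^2}2p+\tfrac{\rho\sigma^2}2\big[(\beta I+\omega_jJ)+(\tfrac\beta2I-\omega_jJ)\big]y=-\tfrac{3\beta}2\,v .$$

Both models thus have the speeds $(\beta,\beta/2,\beta/2,3\beta/2,3\beta/2)$ and the means $(\alpha,0,0,0,0)$.

Up to the scale $\sigma/2$, the pair $(y,p)$ is that of (3.1)–(3.2) with $b=\beta/2$, $C=bI$, and $\Omega=\omega_jJ$. By the calculation leading to (A.5), its law at time $\Delta$ is the same in both models. The process $z$ is independent of this pair and does not depend on $j$. Hence the kernels $P_\Delta$ coincide. The diffusion matrices differ because $\Gamma_0\ne\Gamma_1$.

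Since $2\alpha\beta>3\sigma^2$, there is an $\varepsilon>0$ with $(1+\varepsilon)\sigma^2/2<\alpha\beta-\sigma^2$. For every even $n$, the function

$$F=1+z^{-\varepsilon}+z^n+|y|^n+|p|^n$$

then satisfies the Lyapunov criterion. All polynomial moments are also bounded on finite time intervals, so the martingale part of $X$ is a true martingale. This proves A1, A2, and A3($q$) for all $q$.

(ii) and (iii). *Choice of state.* The matrix $\Gamma_1/\nu$ is a rotation. Choose $p_0$ with $|p_0|^2=\nu r_0/2$, and set

$$y_0=-\Gamma_1p_0/\nu,\qquad z_0=(1-\nu)r_0 .$$

The corresponding state $x$ has short rate $r_0$. Define

$$\bar\sigma_j(t)^2=\sigma^2\big(r_0+2(e^{\omega_jtJ}y_0)'\,\Gamma_jp_0\big).$$

Using $\Gamma_1p_0=-\nu y_0$ and $y_0'p_0=-\rho\beta r_0/2$, we find

$$\bar\sigma_0(t)^2=\sigma^2r_0(1-\rho^2\beta^2),\qquad \bar\sigma_1(t)^2=\sigma^2r_0(1-\nu^2\cos\omega_1t). \tag{A.6}$$

At $t=0$ these are the variances stated in (ii).

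*Volatility along the path.* In the rest of the proof $t\le T\le1$, the norms $\|\cdot\|_k$ are $L^k$ norms for the process started at $x$, and constants do not depend on $\Delta$ unless we say so.

The separate laws of $z_t$, $|y_t|$, and $|p_t|$ depend neither on $j$ nor on $\Delta$. Since $\sigma_j^2(X_t)\le2\sigma^2r_t$, all moments of $\sigma_j(X_t)$ are uniformly bounded. From (4.1),

$$\|y_t-e^{\omega_jtJ}y_0\|_4+\|p_t-p_0\|_4+\|z_t-z_0\|_2\le K\sqrt t .$$

Hence $\|\sigma_j^2(X_t)-\bar\sigma_j(t)^2\|_2\le K\sqrt t$. By (A.6), $\bar\sigma_j(t)^2\ge\sigma^2r_0(1-\nu^2)$, so the same bound holds for $\|\sigma_j(X_t)-\bar\sigma_j(t)\|_2$. Since $EZ_t=1$ and $\|Z_t\|_2\le K$,

$$E\big[Z_t\,\sigma_j(X_t)\big]=\bar\sigma_j(t)+O(\sqrt t). \tag{A.7}$$

*Expansion of the price.* Put $g(t)=(1-e^{-\beta t})/\beta$. Integrating (4.3) gives $\int_0^Tr_t\,dt=I_T+H_T$, where

$$I_T=\alpha T+(r_0-\alpha)g(T),\qquad H_T=\int_0^Tg(T-t)\,\sigma_j(X_t)\,dW^r_t .$$

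The number $I_T$ is the same in both models. Since $r$ is positive, $H_T\ge-I_T$. Taylor's formula therefore gives

$$\big|e^{-H_T}-1+H_T-\tfrac12H_T^2\big|\le\tfrac16e^{I_T}|H_T|^3 .$$

By the Burkholder–Davis–Gundy inequality, $\|H_T\|_6\le KT^{3/2}$. Since $dZ=-\lambda Z\,dW^r$, the Itô isometry gives

$$E[Z_TH_T]=-\lambda\int_0^Tg(T-t)\,E[Z_t\sigma_j(X_t)]\,dt .$$

Combining these facts,

$$e^{I_T}U_j(x,T)=1+\lambda\int_0^Tg(T-t)\,E[Z_t\sigma_j(X_t)]\,dt+\tfrac12E[Z_TH_T^2]+O(T^{9/2}). \tag{A.8}$$

Now $E[Z_TH_T^2]=O(T^3)$, $g(t)=t+O(t^2)$, and $I_T=O(T)$. With (A.7), we obtain

$$U_0(x,T)-U_1(x,T)=\lambda\int_0^T(T-t)\,\{\bar\sigma_0(t)-\bar\sigma_1(t)\}\,dt+O(T^{5/2}). \tag{A.9}$$

*End of (ii).* Fix $\Delta$ and let $T\downarrow0$. Since $\rho\beta<\nu$, we have $\sigma_0(x)>\sigma_1(x)$. If $\lambda\ne0$, (A.9) gives

$$U_0-U_1=\tfrac12\lambda\{\sigma_0(x)-\sigma_1(x)\}\,T^2+o(T^2).$$

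If $\lambda=0$, then $Z\equiv1$ and $EH_T^2=\sigma_j^2(x)T^3/3+o(T^3)$. In that case (A.8) gives

$$U_0-U_1=\tfrac16\{\sigma_0^2(x)-\sigma_1^2(x)\}\,T^3+o(T^3).$$

In both cases the prices differ for all small $T$.

*End of (iii).* Let $T$ be a multiple of $\Delta$. Then $\bar\sigma_1(T-t)=\bar\sigma_1(t)$, and $[0,T]$ consists of whole periods of $\bar\sigma_1$. Therefore

$$\int_0^T(T-t)\,\bar\sigma_1(t)\,dt=\frac T2\int_0^T\bar\sigma_1(t)\,dt=\frac{T^2}2\,\sigma\sqrt{r_0}\,\{1-\kappa(\nu)\}.$$

Also $\rho\le\Delta/(2\pi)\le T$, so $\bar\sigma_0=\sigma\sqrt{r_0}+O(T^2)$. Substituting both into (A.9) gives (4.5). ∎
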